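\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lap}{Lap}

\title{Smoothing at well-chosen centers is optimal for noisy derivative-free
optimization of high-dimensional isotropic Gaussian functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

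\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a Gaussian random function with covariance $\xi(x^Ty)/n$, where $\xi$ is analytic, over the unit ball of $\R^n$. The only information is $N$ function values corrupted by independent Gaussian noise of variance $\nu^2$. In the limit $n\to\infty$, $n\nu^2\to\infty$, $N/(n^2\nu^2)\to S$, we determine the best expected objective value attainable by any adaptive method. It is given by a variational formula that does not involve the dimension. It is approached by smoothing with normalized Gaussian directions at suitable centers, and equally by interpolation along random orthogonal directions. We then analyze the formula for large $S$ when $\xi''(1)>\xi'(1)$. Coming within $\varepsilon$ of its limiting value takes $\Theta(n^2\nu^2\varepsilon^{-1}\log^2(1/\varepsilon))$ evaluations if $\xi$ is a polynomial, and the same number up to logarithmic factors otherwise. The method that achieves this rate samples at points that magnify its recent steps. In contrast, methods that sample isotropically around a path of bounded $2$-variation need $\Omega(n^2\nu^2\varepsilon^{-2})$ evaluations.
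\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{align}\label{eq:prob}
\min_{x\in\B}\ \phi(x),\qquad \B=\{x\in\R^n:\|x\|\le1\},
\end{align}
when a query at $y\in\B$ returns only $f(y)=\phi(y)+\epsilon$, with fresh noise $\epsilon\sim\mathcal N(0,\nu^2)$. Policy search in reinforcement learning is a typical instance of noisy derivative-free optimization (DFO). There the dimension is large, and the noise in one rollout can far exceed the effect of one random perturbation of the policy.

The methods used for such problems choose a center $z$, a radius $\sigma$ and unit directions $u_i$, and form
\begin{align}\label{eq:estimator}
g=\frac nb\sum_{i=1}^b\frac{f(z+\sigma u_i)-f(z-\sigma u_i)}{2\sigma}\,u_i .
\end{align}
Independent normalized Gaussian directions give the spherical form of Gaussian smoothing \cite{FKM,NS,ES}. Orthonormal bases give the symmetric form of linear interpolation \cite{choro}. Berahas, Cao, Choromanski and Scheinberg \cite{BCCS,BCCS2} compared the two through the number of samples that guarantees an accurate gradient under bounded noise, and the comparison favored interpolation. Behind their analysis lies a question about optimization. Which use of a given budget leads to the lowest objective value, and how far is either estimator from the best possible method?

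Worst-case theory gives the order of the error for many function classes; see \cite{PT,Shamir} and the recent results in \cite{Loginov,XY,Zhang}. It does not separate methods that differ by constant factors. We therefore let $\phi$ be an isotropic Gaussian random function, which is a standard prior in Bayesian optimization \cite{SKKS} and is known in physics as the spherical spin glass.

For this model, the existing sharp results that we know of assume exact derivatives and restrict the algorithm. Benning and D\"oring \cite{BD} show that gradient span methods make deterministic progress as $n\to\infty$. Methods with mutually orthogonal steps reach an explicit value $-\ALG$ \cite{Subag,AMS,Sellke}. Huang and Sellke \cite{HS} prove, for even mixtures, that algorithms with Lipschitz dependence on the coefficients of $\phi$ do no better. These results do not say what can be achieved from a given number of noisy values.

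We answer this question when the noise dominates the variation of $\phi$ between random points, which is of order $n^{-1/2}$. This regime includes every fixed $\nu>0$.

\paragraph{Contributions} Let $\phi$ have covariance $\xi(x^Ty)/n$, where the Taylor coefficients of $\xi$ decay geometrically. Let $n\to\infty$ with $n\nu^2\to\infty$ and $N/(n^2\nu^2)\to S$.
\begin{itemize}[noitemsep,leftmargin=20pt]
\item The optimal expected objective value over all methods is $-V(S)$, where $V(S)$ is a supremum of explicit expressions that do not involve $n$ (Theorem \ref{thm:main}). We impose no stability, span or computational restriction on the methods.
\item The optimum is approached by a number of estimates \eqref{eq:estimator} that does not grow with $n$. Gaussian and orthogonal directions both achieve it, so in this regime interpolation has no advantage to leading order.
\item If $\xi''(1)>\xi'(1)$, then $\ALG-V(S)$ is of exact order $\log^2S/S$ for polynomial $\xi$, and of order $1/S$ up to logarithms in general (Theorem \ref{thm:rate}). The method that attains this rate estimates the change of the gradient over a short stretch of its path by extrapolating from distant centers.
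\item Under the same condition, a method that samples isotropically around a path of $2$-variation at most $B$ has a gap of at least $c/\sqrt{BS}$, for $B,S\ge1$ (Theorem \ref{thm:path}). For bounded $B$ it needs quadratically more evaluations in $1/\varepsilon$, up to logarithms, whichever estimator it uses.
\end{itemize}

Several ingredients come from other work. Following the conditional mean of the output while the data are revealed is an idea from the study of algorithmic thresholds \cite{HS,HSS}. Shrinking a conditional covariance with a little side information is a form of stochastic localization \cite{Eldan}. Conditioning in an adapted orthonormal frame is used in \cite{BD,CMW}. Our dyadic scheme is the binary tree mechanism of differential privacy \cite{CSS,DNPR}, which was applied to gradient differences in \cite{Arora}. The matching lower bound uses the singular values of the prefix-sum matrix, as in \cite{HUU}.

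\paragraph{Organization} Section \ref{sec:complexity} states the formula and proves that no method beats it. Section \ref{sec:grad} shows that smoothing and interpolation attain it, and then studies the choice of centers. Section \ref{sec:final} discusses the scope of the results.

\section{Complexity Analysis}\label{sec:complexity}

We work under two assumptions.

\begin{assum}\label{as:phi}\textbf{(Isotropic Gaussian Objective)}
We have $\phi(x)=n^{-1/2}\sum_{p\ge0}\gamma_p\ip{G_p}{x^{\otimes p}}$, where the tensors $G_p\in(\R^n)^{\otimes p}$ have independent standard normal entries. The coefficients $\gamma_p\ge0$ do not depend on $n$, and $\gamma_p=O(\theta^p)$ for some $\theta<1$.
\end{assum}

Thus $\E\phi(x)\phi(y)=\xi(x^Ty)/n$ with $\xi(q)=\sum_p\gamma_p^2q^p$. On the sphere, $\xi(q)=e^{(q-1)/\ell^2}$ is the squared exponential kernel with length scale $\ell$.

\begin{assum}\label{as:noise}\textbf{(Noise and Budget)}
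The errors in the $N$ evaluations are independent $\mathcal N(0,\nu^2)$ variables, independent of $\phi$. As $n\to\infty$, we have $n\nu^2\to\infty$ and $N/(n^2\nu^2)\to S\in(0,\infty)$.
\end{assum}

A \emph{method} chooses queries $y_1,\dots,y_N\in\B$ and an output $X\in\B$. Each is a measurable function of the earlier values and of an independent random seed. We use the standard fact that the formulas for Gaussian conditioning remain valid when the observations are chosen adaptively \cite{TWW,BD}. Constants $c,C>0$ depend only on $\xi$ unless stated otherwise.

\begin{defn}\label{def:design}
A \emph{design} consists of an integer $k$, \emph{efforts} $s_1,\dots,s_k\ge0$, \emph{centers} $w_1,\dots,w_k$ and a point $x$. The centers and $x$ lie in the unit ball of $\R^k$, and $w_t$ is supported on the first $t-1$ coordinates. Put
\[
\pi_t=s_t(1-\|w_t\|^2),\qquad a_t=\sqrt{\pi_t}\,\xi'(w_t^Tx),\qquad
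A=I+\big[\sqrt{\pi_t\pi_{t'}}\,\xi'(w_t^Tw_{t'})\big]_{t,t'\le k},
\]
and let $A=LL^T$ be the Cholesky factorization. The \emph{value} of the design is $\val=x^TL^{-1}a$, and
\begin{align}\label{eq:V}
V(S)=\sup\Big\{\val:\ \text{designs with }\textstyle\sum_ts_t\le S\Big\}.
\end{align}
\end{defn}

Coordinate $t$ stands for the direction of the $t$-th gradient estimate. That estimate uses $s_tn^2\nu^2$ evaluations around $w_t$, with the largest radius that the ball allows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:phi} and \ref{as:noise} hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Every sequence of methods satisfies $\liminf_n\E\phi(X)\ge-V(S)$.
\item For every $\varepsilon>0$ there is a design, independent of $n$, for which Algorithm 1 of Section \ref{sec:alg} uses at most $N$ evaluations for large $n$ and satisfies $\lim_n\E\phi(X)\le-V(S)+\varepsilon$. This holds with Gaussian directions and with orthogonal directions.
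\end{enumerate}
\end{theorem}

\begin{remark}
Algorithm 1 queries and outputs only unit vectors, so the theorem also holds when \eqref{eq:prob} and the queries are restricted to the sphere.
\end{remark}

\subsection{Designs}

For $w$ in the unit ball of a Hilbert space, let $\Psi(w)=(\sqrt p\,\gamma_pw^{\otimes(p-1)})_{p\ge1}$. This map is Lipschitz, and $\ip{\Psi(w)}{\Psi(w')}=\xi'(\ip w{w'})$. The \emph{precision} of a finite list of centers and efforts is the operator $P=\sum_t\pi_t\Psi(w_t)\Psi(w_t)^*$. Define
\begin{align}
r(x;P)&=\ip{\Psi(x)}{(I+P)^{-1}\Psi(x)}=\sup_h\big\{2\ip{\Psi(x)}h-\ip h{(I+P)h}\big\},\label{eq:r}\\
\cI(x;P)&=\xi'(\|x\|^2)-r(x;P).\notag
\end{align}
The quantity $\cI(x;P)$ is nondecreasing in $P$ and Lipschitz in $P$ for the operator norm.

For an ordered list of $k$ centers and efforts, put $\alpha_t=(\sqrt{\pi_t}\Psi(w_t),\mathbf 1_t)$ and $\psi=(\Psi(x),0)$, where $\mathbf 1_t$ is the $t$-th coordinate vector of $\R^k$. The Gram matrix of the $\alpha_t$ is $A$, and $\ip{\alpha_t}\psi=a_t$. Let $\hat\alpha_t$ be their Gram--Schmidt orthonormalization, and let $P_t$ be the precision of the first $t$ centers. Then
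\begin{align}\label{eq:GS}
(L^{-1}a)_t=\ip{\hat\alpha_t}\psi,\qquad \sum_{i\le t}(L^{-1}a)_i^2=\cI(x;P_t).
\end{align}
The second identity follows from $Q(I+Q^*Q)^{-1}Q^*=I-(I+QQ^*)^{-1}$, where $Q$ has the columns $\sqrt{\pi_i}\Psi(w_i)$, $i\le t$. It shows that $\cI(x;P)$ depends on $x$ only through its inner products with the centers.

Appending a center of zero effort and giving $x$ the new coordinate $\sqrt{1-\|x\|^2}$ does not change the value of a design. So we may assume that $\|x\|=1$ when convenient. The following lemma is our tool for constructing designs.

\begin{lem}\label{lem:stages}
Let $x=(x_0,\dots,x_K)$ lie in the unit ball of $\R^{K+1}$. For $j=1,\dots,K$, let stage $j$ be a finite list of efforts and of centers in that ball, supported on the coordinates $0,\dots,j-1$. Let $P_{(j)}$ be the precision of stages $1,\dots,j$. Suppose that
\[
0=c_0\le c_1\le\dots\le c_K,\qquad c_j\le\cI(x;P_{(j)})\quad(1\le j\le K).
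\]
Then there is a design of value $\sum_{j=1}^K|x_j|\sqrt{c_j-c_{j-1}}$. Apart from centers of zero effort, it has the given efforts, and its centers are the images of the given ones under a linear isometry.
\end{lem}

\begin{proof}
Form the list: blank $0$, stage $1$, blank $1$, \dots, stage $K$, blank $K$. Here a blank is the center $0$ with effort $0$. The vector $\alpha_t$ of a blank is orthogonal to $\psi$ and to all other $\alpha_{t'}$. Let $E_j$ be the span of the $\alpha_t$ up to and including blank $j$. By \eqref{eq:GS}, the projection of $\psi$ on $E_j$ has squared norm $\cI(x;P_{(j)})\ge c_j$.

Let $v_0$ be the vector of blank $0$. Inductively, choose a unit vector $v_j\in E_j$, orthogonal to $v_0,\dots,v_{j-1}$, such that $\ip{v_j}\psi=\pm\sqrt{c_j-c_{j-1}}$ with the sign of $x_j$. This is possible because $E_j\cap\{v_0,\dots,v_{j-1}\}^\perp$ contains the vector of blank $j$, and the projection of $\psi$ on this subspace has squared norm at least $c_j-c_{j-1}$.

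Define the isometry $J$ by $(Jw)_t=\ip{\sum_jw_jv_j}{\hat\alpha_t}$. It maps a center of stage $j$ to a vector supported on the positions up to blank $j-1$. Hence the images of the centers and of $x$ form a design with the same $A$ and $a$. By \eqref{eq:GS}, its value is $\sum_t(Jx)_t\ip{\hat\alpha_t}\psi=\sum_jx_j\ip{v_j}\psi$.
\end{proof}

\subsection{Two Auxiliary Estimates}

For $y\in\B$ let $\Phi(y)=(\gamma_py^{\otimes p})_{p\ge0}$, so that $\ip{\Phi(y)}{\Phi(y')}=\xi(y^Ty')$. Differentiating this identity gives
\begin{align}
\ip{D\Phi(y)u}{\Phi(y')}&=\xi'(y^Ty')\,u^Ty',\label{eq:cov1}\\
\ip{D\Phi(y)u}{D\Phi(y')v}&=\xi'(y^Ty')\,u^Tv+\xi''(y^Ty')(u^Ty')(v^Ty).\label{eq:cov2}
\end{align}
In particular, $\|D\Phi(y)\|\le C$.

\begin{lem}\label{lem:feature}
(a) For every $h$ there is a matrix $Q_h\succeq0$ with $\tr Q_h\le C\|h\|^2$ such that
\[
\|(D\Phi(y)-D\Phi(y'))^*h\|^2\le(y-y')^TQ_h(y-y')\quad\text{for all }y,y'\in\B.
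\]
In particular, $D\Phi$ is $C$-Lipschitz in the operator norm.

(b) If $X\in\B$ has mean $m$ and covariance $\Sigma$, then $\|\E\Phi(X)-\Phi(m)\|^2\le C\|\Sigma\|^{1/2}$.
\end{lem}

\begin{proof}
(a) We may symmetrize the components $h_p$ of $h$. Then $D\Phi(y)^*h=\sum_pp\gamma_ph_p[y^{\otimes(p-1)}]$, where brackets denote contraction. Replacing $y$ by $y'$ one factor at a time bounds the norm of the difference by $\sum_{p\ge2}p^2\gamma_p\|h_p[y-y']\|_F$. Apply the Cauchy--Schwarz inequality, and note that the quadratic form $v\mapsto\sum_{p\ge2}\|h_p[v]\|_F^2$ has trace at most $\|h\|^2$.

(b) With $X'$ an independent copy of $X$, the left side equals $\E\xi(X^TX')-2\E\xi(X^Tm)+\xi(m^Tm)$. This is at most $\xi'(1)\big(\E|X^T(X'-m)|+\E|m^T(X-m)|\big)\le2\xi'(1)\|\Sigma\|^{1/2}$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $\zeta_i$ be finitely many adapted standard normal variables, each independent of the past. Let $M_i$ be predictable vectors in a Hilbert space with $\sum_iM_iM_i^*\preceq\kappa I$ and $\sum_i\|M_i\|^2\le\kappa n$. Then $Z=n^{-1/2}\sum_i\zeta_iM_i$ satisfies
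\[
\E\Big(\|Z\|^2-\frac1n\sum_i\|M_i\|^2\Big)^2\le\frac{6\kappa^2}n .
\]
\end{lem}

\begin{proof}
Let $Z_i$ be the partial sums of $Z$. The quantity in parentheses is the sum of the martingale differences $2n^{-1/2}\zeta_i\ip{Z_{i-1}}{M_i}+n^{-1}(\zeta_i^2-1)\|M_i\|^2$. Its second moment is therefore
\[
\frac4n\sum_i\E\ip{Z_{i-1}}{M_i}^2+\frac2{n^2}\sum_i\E\|M_i\|^4 .
\]
Since $\ip{Z_{i-1}}{M_i}$ is a conditional expectation of $\ip Z{M_i}$, the first sum is at most $\E\sum_i\ip Z{M_i}^2\le\kappa\E\|Z\|^2\le\kappa^2$. The second sum is at most $\kappa^2n$.
\end{proof}

\subsection{A Bound for All Methods}

We now show that every method can be replaced by a design. In this subsection $C$ may also depend on $S$. The symbol $o(1)$ denotes a quantity, possibly random, that tends to $0$ in $L^2$ as $n\to\infty$ with $K$ fixed.

\begin{prop}\label{prop:reduction}
Let Assumptions \ref{as:phi} and \ref{as:noise} hold, and fix $K\ge1$. For every sequence of methods there are random designs of total effort at most $S$ such that
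\[
-\E\phi(X)\le\E\val+CK^{-1/2}+o(1).
\]
Each center $w$ of positive effort has effort $S/N$ and is attached to its own query $y_{i(w)}$. There is a random linear map $T'$, with $\|T'\|\le1$ and rank at most $K+1$, such that $N^{-1}\E\sum_w\|w-T'y_{i(w)}\|^2\to0$, the sum being over these centers.
\end{prop}

\begin{proof}
\emph{Step 1: innovations.} Define
\[
R_i=\Big(I+\frac1{n\nu^2}\sum_{l\le i}\Phi(y_l)\Phi(y_l)^*\Big)^{-1},\qquad
h_i=\frac{R_{i-1}\Phi(y_i)}{\sqrt{n\nu^2+\ip{\Phi(y_i)}{R_{i-1}\Phi(y_i)}}},
\]
and let $\zeta_i$ be the standardized prediction error of $f(y_i)$. By Gaussian conditioning, the $\zeta_i$ are independent standard normal variables, independent of the seed. The vectors $y_i$ and $h_i$ are functions of the seed and of $\zeta_1,\dots,\zeta_{i-1}$. The posterior mean of $\phi(y)$ is $n^{-1/2}\sum_i\zeta_i\ip{h_i}{\Phi(y)}$, and $\sum_{l\le i}h_lh_l^*=I-R_i\preceq I$.

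Split the queries into consecutive blocks $I_j=(N_{j-1},N_j]$, $1\le j\le K$, of size at most $\lceil N/K\rceil$. Put $\Gamma_j=n^{-1/2}\sum_{i\in I_j}\zeta_ih_i$. Since $\|h_i\|^2\le\xi(1)/(n\nu^2)$, Lemma \ref{lem:mart} gives the second of the relations
\begin{align}\label{eq:blocks}
\frac1n\sum_{i\in I_j}\|h_i\|^2\le\frac CK,\qquad \|\Gamma_j\|\le CK^{-1/2}+o(1),\qquad
\E\phi(X)=\sum_j\E\ip{\Gamma_j}{\Phi(X)}.
\end{align}

\emph{Step 2: side information.} The output may depend on the data in an unstable way. To deal with this, let $Y_l=X+\omega_l$, where the $\omega_l\sim\mathcal N(0,I_n)$ are independent of everything else. Let $\Sigma_{j,l}$ be the covariance of $X$ given the seed, $\zeta_1,\dots,\zeta_{N_j}$ and $Y_1,\dots,Y_l$. Using $Y_{l+1}$ linearly, and $\Sigma_{j,l}\preceq I$, we get
\[
\E\tr\Sigma_{j,l}-\E\tr\Sigma_{j,l+1}\ge\E\tr\big(\Sigma_{j,l}^2(I+\Sigma_{j,l})^{-1}\big)\ge\tfrac12\E\|\Sigma_{j,l}\|_F^2 .
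\]
The traces are at most $1$. Summing over $j$ and $l$, we find a deterministic $l\le\frac12\log n$ with $\sum_{j=0}^K\E\|\Sigma_{j,l}\|_F^2\le4(K+1)/\log n$.

Fix this $l$ and let $\cG_j$ be the corresponding $\sigma$-field. Write $\Sigma_j=\Sigma_{j,l}$, $m_j=\E[X\mid\cG_j]$, $\Delta_0=m_0$ and $\Delta_j=m_j-m_{j-1}$. Then
\[
m_K=X,\qquad\sum_j\E\|\Delta_j\|^2\le1,\qquad\E\|\Sigma_j\|\to0 .
\]
Let $\E_0$ refer to the law under which $Y_1,\dots,Y_l$ are standard normal and independent of the seed and the $\zeta_i$. The true law has density $\prod_{l'\le l}\exp(X^TY_{l'}-\|X\|^2/2)$ with respect to it. The second moment of this density is at most $e^l\le\sqrt n$. Hence, for every function $\Xi$ of the seed, the $\zeta_i$ and the $Y_{l'}$,
\begin{align}\label{eq:change}
\E|\Xi|\le n^{1/4}(\E_0\Xi^2)^{1/2}.
\end{align}

\emph{Step 3: expansion.} Since $\Gamma_j$ is $\cG_j$-measurable, Lemma \ref{lem:feature}(b) allows us to replace $X$ by $m_j$ in the $j$-th term of \eqref{eq:blocks}, at cost $o(1)$. Next,
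\[
\Phi(m_j)=\Phi(m_{j-1})+D\Phi(m_{j-1})\Delta_j+O(\|\Delta_j\|^2).
\]
By \eqref{eq:blocks}, the remainders contribute at most $CK^{-1/2}+o(1)$ in total.

Under $\E_0$, the vector $m_{j-1}$ is known before block $j$ starts and the $\zeta_i$ are fresh. Thus
\[
\E_0\ip{\Gamma_j}{\Phi(m_{j-1})}^2=\frac1n\E_0\sum_{i\in I_j}\ip{h_i}{\Phi(m_{j-1})}^2\le\frac{\xi(1)}n,
\]
and this term contributes $o(1)$ by \eqref{eq:change}. For the linear term put $M_i=D\Phi(m_{j-1})^*h_i$, $i\in I_j$. Lemma \ref{lem:mart} under $\E_0$, together with \eqref{eq:change}, gives
\[
\|D\Phi(m_{j-1})^*\Gamma_j\|=\Big(\frac1n\sum_{i\in I_j}\|M_i\|^2\Big)^{1/2}+o(1).
\]
Define
\begin{align}\label{eq:cj}
c_j=\frac1n\sum_{i\le N_j}\|D\Phi(X)^*h_i\|^2=\frac1n\tr\big(D\Phi(X)^*(I-R_{N_j})D\Phi(X)\big),
\end{align}
so that $0\le c_j-c_{j-1}\le C/K$. Replacing $m_{j-1}$ by $m_j$ in $M_i$ changes the square root above by at most $CK^{-1/2}\|\Delta_j\|$. Replacing $m_j$ by $X$ changes it by $o(1)$. Indeed, $h_i$ is $\cG_j$-measurable, so Lemma \ref{lem:feature}(a) gives
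\[
\E\big[\|(D\Phi(X)-D\Phi(m_j))^*h_i\|^2\mid\cG_j\big]\le C\|h_i\|^2\|\Sigma_j\|.
\]
Collecting these estimates and applying the Cauchy--Schwarz inequality to the linear term, we obtain
\begin{align}\label{eq:energy}
-\E\phi(X)\le\E\sum_{j=1}^K\|\Delta_j\|\sqrt{c_j-c_{j-1}}+CK^{-1/2}+o(1).
\end{align}

\emph{Step 4: coordinates.} Choose $\eta_n\to0$ with $\max_j\E\|\Sigma_j\|/\eta_n^2\to0$. For $j=0,\dots,K$, take the component of $\Delta_j$ orthogonal to $v_0,\dots,v_{j-1}$. Let $v_j$ be its normalization if its norm is at least $\eta_n$, and let $v_j=0$ otherwise. For $j\ge1$ and every $\cG_{j-1}$-measurable $y\in\B$,
\begin{align}\label{eq:orth}
\E(y^T\Delta_j)^2\le\E\|\Sigma_{j-1}\|,\qquad \E(y^Tv_j)^2\le\E\|\Sigma_{j-1}\|/\eta_n^2 .
\end{align}
The second bound is the first one applied to the component of $y$ orthogonal to $v_0,\dots,v_{j-1}$. The first bound, applied to the earlier $v_{j'}$, shows that $\Delta_j=\|\Delta_j\|v_j+o(1)$.

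Let $Ty=(v_j^Ty)_{j=0}^K$ and $x=TX$. Then $x_j=\|\Delta_j\|+o(1)$ and $X=T^*x+o(1)$. For $i\in I_j$, let $w_i$ be $Ty_i$ with the coordinates after $j$ set to zero. By \eqref{eq:orth}, $\max_i\E\|w_i-Ty_i\|^2\to0$.

\emph{Step 5: the information in the queries.} Let $U=\ker T$ and $d=\dim U\ge n-K-1$. Let $\mathcal K$ be the closed span of the vectors $\Psi(w)$ with $w\in T\B$. For a unit vector $u\in U$, identity \eqref{eq:cov2} shows that $\Psi(w)\mapsto D\Phi(T^*w)u$ extends to a linear isometry $\iota_u$ on $\mathcal K$. By \eqref{eq:cov1}, $\iota_u^*\Phi(y)=(u^Ty)\Psi(Ty)$. Hence, for every $h\in\mathcal K$,
\begin{align*}
\ip{\iota_u\Psi(x)}{R_{N_j}\iota_u\Psi(x)}
&\ge2\ip{\Psi(x)}h-\ip{\iota_uh}{R_{N_j}^{-1}\iota_uh}\\
&=2\ip{\Psi(x)}h-\|h\|^2-\frac1{n\nu^2}\sum_{i\le N_j}(u^Ty_i)^2\ip h{\Psi(Ty_i)}^2 .
\end{align*}
Average over an orthonormal basis of $U$, use $\sum_u(u^Ty_i)^2\le1-\|Ty_i\|^2$, and then maximize over $h$. By \eqref{eq:r}, the average of the left side is at least $r(x;\tilde P_j)$. Here $\tilde P_j$ is the precision of the centers $Ty_i$, $i\le N_j$, each with effort $1/(dn\nu^2)$.

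Let $\bar P_j$ be the precision of the centers $w_i$, $i\le N_j$, each with effort $S/N$. Assumption \ref{as:noise} and Step 4 give $\|\tilde P_j-\bar P_j\|=o(1)$. In \eqref{eq:cj} we may replace $X$ by $T^*x$ and restrict the trace to $U$, at cost $o(1)$. Since $\|\iota_u\Psi(x)\|^2=\xi'(\|x\|^2)$, we conclude that
\[
c_j\le\cI(x;\bar P_j)+o(1).
\]

\emph{Step 6: the design.} Let stage $1$ be empty. For $1\le j<K$, let stage $j+1$ consist of the centers $w_i$, $i\in I_j$, each with effort $S/N$. Then $P_{(j)}=\bar P_{j-1}$, with $\bar P_0=0$. By Step 5 and $c_j-c_{j-1}\le C/K$,
\[
\eta:=\max_{1\le j\le K}\big(c_j-\cI(x;P_{(j)})\big)_+\le C/K+o(1).
\]
Lemma \ref{lem:stages} applies to $c_j'=(c_j-\eta)_+$. As $c_j=c_j'+\min\{c_j,\eta\}$, the Cauchy--Schwarz inequality gives
\[
\sum_j|x_j|\sqrt{c_j-c_{j-1}}\le\sum_j|x_j|\sqrt{c'_j-c'_{j-1}}+\sqrt\eta=\val+\sqrt\eta .
\]
Together with \eqref{eq:energy}, this proves the bound. The map $T'$ is $T$ followed by the isometry of Lemma \ref{lem:stages}.
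\end{proof}

Since $\val\le V(S)$, Theorem \ref{thm:main}(i) follows by letting $n\to\infty$ and then $K\to\infty$.

\section{Gradient Approximations}\label{sec:grad}

This section first turns a design into a method. It then determines which centers make the best use of a large budget.

\subsection{Smoothing and Interpolation}\label{sec:alg}

\paragraph{Algorithm 1} The input is a design with $\|x\|=1$ and all $\pi_t>0$. For $t=1,\dots,k$:
\begin{enumerate}[noitemsep]
\item Set $z_t=\sum_{i<t}(w_t)_ie_i$ and $\sigma_t=\sqrt{1-\|w_t\|^2}$. Let $U_t=\{e_1,\dots,e_{t-1}\}^\perp$ and $d=n-t+1$. Let $b$ be the largest multiple of $d$ that does not exceed $s_tn^2\nu^2/2$.
\item Draw $u_1,\dots,u_b\in U_t$, either as independent normalized Gaussian vectors or as the elements of $b/d$ independent uniformly random orthonormal bases of $U_t$.
\item Set $\displaystyle g_t=\frac db\sum_{i=1}^b\frac{f(z_t+\sigma_tu_i)-f(z_t-\sigma_tu_i)}{2\sigma_t}u_i$ and $e_t=-g_t/\|g_t\|$.
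\end{enumerate}
The output is $X=\sum_tx_te_t$.

\medskip
We need two standard bounds on $\phi$. The injective norm of a standard Gaussian tensor of order $p$ has $L^2$ norm at most $p\sqrt n+1$, by the Sudakov--Fernique inequality and Gaussian concentration. So $\Lambda=\max_{0\le j\le3}\sup_\B\|\nabla^j\phi\|$ is bounded in $L^2$, uniformly in $n$. A partial trace of $G_p$ over two indices has independent $\mathcal N(0,n)$ entries. So the same bound gives $\E\sup_\B\|\nabla\Lap\phi\|\le C\sqrt n$, where $\Lap$ is the Laplacian.

\begin{lem}\label{lem:estimate}
Let Assumptions \ref{as:phi} and \ref{as:noise} hold, and let $\Pi_t$ be the projection on $U_t$. For either choice of directions there are, on an enlarged probability space, independent vectors $\omega_t\sim\mathcal N(0,I_n)$, independent of $\phi$, such that
\[
\big\|g_t-\Pi_t\big(\nabla\phi(z_t)+\omega_t/\sqrt{n\pi_t}\big)\big\|\to0\quad\text{in probability}.
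\]
\end{lem}

\begin{proof}
Condition on $\phi$ and on the earlier iterations. Split $g_t$ into a signal part, due to $\phi$, and a noise part. Note that $b/d\to\infty$, because $n\nu^2\to\infty$.

The function $\delta(u)=(\phi(z_t+\sigma_tu)-\phi(z_t-\sigma_tu))/(2\sigma_t)$ is odd and $\Lambda$-Lipschitz. The Poincar\'e inequality on the unit sphere of $U_t$ gives $\E_u\delta(u)^2\le\Lambda^2/(d-1)$. For either choice of directions, the total variance of the signal part is therefore at most $2\Lambda^2d/b$, which tends to $0$.

By the divergence theorem, the mean of the signal part is the average of $\Pi_t\nabla\phi$ over the ball in $z_t+U_t$ with center $z_t$ and radius $\sigma_t$. The average of a function over such a ball differs from its central value by at most $\sigma_t^2/(2d)$ times the supremum of its Laplacian along $U_t$. So the mean differs from $\Pi_t\nabla\phi(z_t)$ by at most $(\sup_\B\|\nabla\Lap\phi\|+k\Lambda)/(2d)$, which tends to $0$ in probability.

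The noise part is $\frac db\sum_i\beta_iu_i$, with independent $\beta_i\sim\mathcal N(0,\nu^2/(2\sigma_t^2))$. Its conditional law is rotation invariant in $U_t$. Since $\E(u_i^Tu_l)^2\le1/d$ for $i\ne l$, its squared norm is asymptotic in probability to $d^2\nu^2/(2b\sigma_t^2)$, which tends to $1/\pi_t$. Its direction can be realized as that of $\Pi_t\omega_t$, with $\omega_t$ standard normal and independent of $\phi$ and of the past. Finally, $\|\Pi_t\omega_t\|^2/n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The value is continuous in the parameters of a design. So there is a design with $\val\ge V(S)-\varepsilon$, $\|x\|=1$, all $\pi_t>0$ and $\sum_ts_t<S$. For large $n$ it respects the budget.

Consider the ideal run, marked by tildes, which uses the estimates $\tilde g_t=\tilde\Pi_t(\nabla\phi(\tilde z_t)+\omega_t/\sqrt{n\pi_t})$. At iteration $t$ it observes the jointly Gaussian quantities
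\[
O_t(u)=\sqrt{\pi_t}\,u^T\nabla\phi(\tilde z_t)+u^T\omega_t/\sqrt n,\qquad u\in\tilde U_t .
\]
We condition on them as if the frame $(\tilde e_t)$ had been fixed in advance. Let $u\in\tilde U_t$ and $v\in\tilde U_{t'}$ with $t'\le t$. Then $u^T\tilde z_{t'}=0$, and \eqref{eq:cov2} gives
\begin{align}\label{eq:Ocov}
\operatorname{Cov}(O_t(u),O_{t'}(v))=A_{tt'}\,u^Tv/n .
\end{align}
For $u\in\tilde U_t$ and $t'<t$ the observed value of $O_{t'}(u)$ is $0$, since $\tilde g_{t'}$ is parallel to $\tilde e_{t'}$. So, given the earlier observations, $\sqrt{\pi_t}\tilde g_t$ has the law $\mathcal N(0,L_{tt}^2\tilde\Pi_t/n)$.

Complete $\tilde e_1,\dots,\tilde e_k$ to an orthonormal basis. By \eqref{eq:Ocov}, observations along different basis vectors are uncorrelated. By \eqref{eq:cov1}, $\operatorname{Cov}(\phi(\tilde X),O_t(u))=a_t\,u^T\tilde X/n$, so only the vectors $\tilde e_t$ enter the posterior mean of $\phi(\tilde X)$. The observations along $\tilde e_t$ are
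\[
(O_1(\tilde e_t),\dots,O_t(\tilde e_t))=(0,\dots,0,-\sqrt{\pi_t}\|\tilde g_t\|).
\]
Their covariance is the leading $t\times t$ block of $A/n$. Regression on them contributes $-x_t(L^{-1}a)_t\sqrt{\pi_t}\|\tilde g_t\|/L_{tt}$. Now $\sqrt{n\pi_t}\|\tilde g_t\|/L_{tt}$ is a $\chi$ variable with $n-t+1$ degrees of freedom. Hence $\E\phi(\tilde X)\to-x^TL^{-1}a$.

Finally, we show by induction that $\|e_t-\tilde e_t\|\to0$ in probability. If this holds for the earlier indices, then $\|z_t-\tilde z_t\|$ and $\|\Pi_t-\tilde\Pi_t\|$ tend to $0$. Lemma \ref{lem:estimate} and the bound on $\Lambda$ then give $\|g_t-\tilde g_t\|\to0$, while $\|\tilde g_t\|\to L_{tt}/\sqrt{\pi_t}>0$. This completes the induction, and $\E|\phi(X)-\phi(\tilde X)|\le\E[\Lambda\|X-\tilde X\|]\to0$.
\end{proof}

\subsection{Choice of the Centers}

We now study $V(S)$ for large $S$, under the following condition.

\begin{assum}\label{as:rugged}\textbf{(Rugged Objective)} $\xi''(1)>\xi'(1)$.
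\end{assum}

The condition holds for $\xi(q)=q^p$ with $p\ge3$, and for the squared exponential kernel with $\ell<1$. It forces $\gamma_p>0$ for some $p\ge3$. The function
\[
q\xi''(q)-\xi'(q)=-\gamma_1^2+\sum_{p\ge3}p(p-2)\gamma_p^2q^{p-1}
\]
therefore has a unique zero $q_*$ in $[0,1)$. Define
\[
F(q)=\begin{cases}q\,\xi''(q_*),&q\le q_*,\\ \xi'(q),&q\ge q_*,\end{cases}
\qquad\ALG=\int_0^1\sqrt{F'(q)}\,dq .
\]
This is the threshold of \cite{HS}. The function $F$ is convex and continuously differentiable, with $F(0)=0$ and $F\le\xi'$. Let $p_0$ be the smallest $p\ge1$ with $\gamma_p>0$, and let $\bar p=\max\{p_0-2,0\}$. Then $F'(q)\ge cq^{\bar p}$, because $F'\ge\xi''(q_*)>0$ if $\gamma_1>0$ and $F'=\xi''$ otherwise.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:phi} and \ref{as:rugged} hold. For all $S\ge2$,
\[
c\,\frac{\log^2S}S\ \le\ \ALG-V(S)\ \le\ C\,\frac{\log^\alpha S}S,
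\]
where $\alpha=2$ if $\xi$ is a polynomial and $\alpha=8+4\bar p$ in general.
\end{theorem}

The lower bound is part (a) of the next lemma with $M=\lceil S\rceil$. Part (b) is used in Section \ref{sec:path}.

\begin{lem}\label{lem:gap}
Let Assumptions \ref{as:phi} and \ref{as:rugged} hold. Consider a design of total effort at most $S$ and an integer $M\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\ALG-\val\ge c\log^2M/(M+S)$.
\item If $\cZ$ is a nonempty set of at most $M/2$ points in the unit ball, then
\[
\ALG-\val\ge c\Big/\Big(M+\sum_ts_t\dist(w_t,\cZ)^2\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Assume that $\|x\|=1$. Put $q_t=\sum_{i\le t}x_i^2$ and $c_t=\cI(x;P_t)$, with $q_0=c_0=0$. By \eqref{eq:GS},
\[
\val\le\sum_t\sqrt{(q_t-q_{t-1})(c_t-c_{t-1})}.
\]
Embed $\R^k$ isometrically in $L^2[0,1]\oplus\R^k$ so that $x_t\mathbf 1_t$ is mapped to the indicator of $(q_{t-1},q_t]$. Let $x(q)$ be the indicator of $[0,q]$, let $P=P_k$, and write $\rho(q)=r(x(q);P)$. For $q\in(q_{t-1},q_t]$, the points $x(q)$ and $x$ have the same inner products with $w_1,\dots,w_t$. Hence
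\begin{align}\label{eq:ct}
c_t=\cI(x(q);P_t)\le\xi'(q)-\rho(q).
\end{align}

For $\eta>0$ let $W=(F'+\eta)^{-1/2}$. This function is Lipschitz, nonincreasing, and constant on $[0,q_*]$. By the inequality of arithmetic and geometric means and summation by parts,
\begin{align*}
2\val&\le\sum_tW(q_{t-1})(c_t-c_{t-1})+\int_0^1\frac{dq}W
=W(1)c_k+\sum_tc_t\big(W(q_{t-1})-W(q_t)\big)+\int_0^1\frac{dq}W\\
&\le W(1)F(1)+\int_0^1(F-\rho)|W'|\,dq+\int_0^1\frac{dq}W
=\int_0^1\Big(WF'+\frac1W\Big)dq-\int_0^1\rho|W'|\,dq .
\end{align*}
The second line uses \eqref{eq:ct}, the equality $\xi'=F$ wherever $W'\ne0$, and $F(0)=0$. Put $\bar q=(1+q_*)/2$. On $[\bar q,1]$ we have $|W'|=\xi'''/(2(\xi''+\eta)^{3/2})\ge c$ for $\eta\le1$. Letting $\eta\to0$ gives
\begin{align}\label{eq:gap}
\ALG-\val\ge c\int_{\bar q}^1\rho(q)\,dq .
\end{align}

Let $\tau=(1-\bar q)/M$, and consider a grid $\tau_i=\tau_1+(i-1)\tau$, $1\le i\le M$, with $\tau_1\in[\bar q,\bar q+\tau]$. The integral in \eqref{eq:gap} is at least $\tau$ times the infimum, over such grids, of
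\[
\sum_i\rho(\tau_i)=\tr\big(Q(I+P)^{-1}\big),\qquad Q=\sum_i\Psi(x(\tau_i))\Psi(x(\tau_i))^* .
\]
The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ of $Q$ are those of the matrix $[\xi'(\min\{\tau_i,\tau_j\})]$. Since $\xi'(\tau_1)\ge c\tau$ and $\xi'(\tau_i)-\xi'(\tau_{i-1})\ge c\tau$, this matrix dominates $c\tau[\min\{i,j\}]$. The matrix $[\min\{i,j\}]$ has the eigenvalues $\big(2\sin\frac{(2l-1)\pi}{4M+2}\big)^{-2}$, $1\le l\le M$. Therefore $\lambda_l\ge cM/l^2$.

(a) Let $v_l$ be orthonormal eigenvectors of $Q$. We have $\ip{v_l}{(I+P)^{-1}v_l}\ge1/(1+\ip{v_l}{Pv_l})$ and $\tr P\le S\xi'(1)$. By the Cauchy--Schwarz inequality,
\[
\tr\big(Q(I+P)^{-1}\big)\ge\frac{(\sum_l\sqrt{\lambda_l})^2}{M+\tr P}\ge\frac{cM\log^2M}{M+S}.
\]

(b) Let $E$ be the subspace of the range of $Q$ that is orthogonal to $\Psi(\cZ)$. Then $M/2\le\dim E\le M$. Since $\Psi$ is Lipschitz, the trace of $P$ over $E$ is at most $C\sum_ts_t\dist(w_t,\cZ)^2$. The argument of (a), applied to an orthonormal basis of $E$, gives
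\[
\tr\big(Q(I+P)^{-1}\big)\ge\lambda_M\,\frac{(M/2)^2}{M+C\sum_ts_t\dist(w_t,\cZ)^2}.
\]
In both cases, multiplying by $\tau$ completes the proof.
\end{proof}

For the upper bound we write the difference of $\Psi$ at two nearby points as a combination of its values at other centers. The coefficients are small when the two points are close, and the noise is reduced by the same factor. Let $\Psi_D$ be the part of $\Psi$ of degree at most $D$, and let $\|\mu\|$ denote the total variation of a signed measure $\mu$.

\begin{lem}\label{lem:extrap}
Let $\|y'\|\le\|y\|\le1$ and $D\ge\bar p+1$. There is a finitely supported signed measure $\mu$ on $\{w\in\operatorname{span}(y,y'):\|w\|\le1-1/(2D^2)\}$ such that
\[
\Psi_D(y)-\Psi_D(y')=\int\Psi_D\,d\mu,\qquad\|\mu\|\le2D^{2\bar p+2}\|y\|^{\bar p}\|y-y'\| .
\]
\end{lem}

\begin{proof}
On the unit disc of $\operatorname{span}(y,y')$, consider the finite-dimensional space of polynomials $\varphi=\ip h{\Psi_D(\cdot)}$. They have degree at most $D$ and no terms of degrees $1,\dots,\bar p$. Kellogg's form of Markov's inequality \cite{Kellogg} states that every polynomial of degree at most $D$ satisfies $\sup\|\nabla\varphi\|\le D^2\sup|\varphi|$, with suprema over the unit disc.

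Applying it $\bar p+1$ times and using Taylor's formula at $0$, we get $\|\nabla\varphi(w)\|\le D^{2\bar p+2}\|w\|^{\bar p}\sup|\varphi|$. Applying it once shows that $\sup|\varphi|$ is at most twice the supremum over the disc of radius $1-1/(2D^2)$. So the functional $\varphi\mapsto\varphi(y)-\varphi(y')$ has norm at most $2D^{2\bar p+2}\|y\|^{\bar p}\|y-y'\|$ with respect to the supremum norm on the smaller disc. The theorems of Hahn--Banach and Carath\'eodory give $\mu$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Since $V\ge0$, we may assume that $S$ is large. Let $m=\lceil\log_2S\rceil$ and $M=2^m$. If $\xi$ is a polynomial, let $D$ be its degree, so that $\Psi_D=\Psi$. Otherwise take $D=O(\log S)$ so large that $\|(\Psi-\Psi_D)(w)\|\le S^{-1/2}\|w\|^{\bar p}$ on the unit ball.

Let $x=(0,M^{-1/2},\dots,M^{-1/2})\in\R^{M+1}$. Let $x^{(j)}$ be its restriction to the coordinates $0,\dots,j$, so that $\|x^{(j)}\|^2=j/M$. We define $M$ stages.
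\begin{itemize}[noitemsep]
\item Stage $1$ is the center $0$ with effort $S/(m+1)$.
\item For $1\le j<M$, let $j-j'$ be the largest power of two that divides $j$. Let $\mu_j$ be the measure of Lemma \ref{lem:extrap} for $y=x^{(j)}$ and $y'=x^{(j')}$. Stage $j+1$ spreads the effort $\bar s_j=\frac S{m+1}\cdot\frac{j-j'}M$ over the support of $\mu_j$, in proportion to $|\mu_j|$.
\end{itemize}
For each of the $m$ possible values of $j-j'$, the corresponding lengths add up to $M/2$. So the total effort is at most $S$.

Let $P^j$ be the precision of stage $j+1$ alone. Its centers satisfy $1-\|w\|^2\ge1/(2D^2)$. By the Cauchy--Schwarz inequality, for every $h$,
\begin{align}\label{eq:onelevel}
\Big\langle h,\int\Psi\,d\mu_j\Big\rangle^2\le\frac{2D^2\|\mu_j\|^2}{\bar s_j}\ip h{P^jh}
\le\frac{8D^{4\bar p+6}(m+1)}S\Big(\frac jM\Big)^{\bar p}\ip h{P^jh}.
\end{align}
The length $j-j'$ has cancelled. Also $\ip h{\Psi(0)}^2\le\frac{m+1}S\ip h{P^0h}$, and $\Psi(0)=0$ when $\bar p>0$.

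The chain $j,j',j'',\dots$ reaches $0$ in at most $m$ steps. Telescoping along it writes $\Psi(x^{(j)})$ as $\Psi(0)$, plus at most $m$ of the integrals in \eqref{eq:onelevel}, plus a truncation error. The error has norm at most $CmD^{2\bar p+2}(j/M)^{\bar p/2}S^{-1/2}$. The integrals belong to different stages, so one more application of the Cauchy--Schwarz inequality gives
\[
\ip h{\Psi(x^{(j)})}^2\le\frac{CD^{4\bar p+6}m^2}S\Big(\frac jM\Big)^{\bar p}\ip h{(I+P_{(j+1)})h}\quad\text{for every }h .
\]
By \eqref{eq:r}, it follows that
\begin{align}\label{eq:rj}
r(x^{(j)};P_{(j+1)})\le\frac{CD^{4\bar p+6}m^2}S\Big(\frac jM\Big)^{\bar p}.
\end{align}

Put $\eta=C'D^{4\bar p+6}m^2/S$ with a large constant $C'$. Then $2/M\le\eta<1$ for large $S$. Define $c_j=F((j/M-\eta)_+)$. If $j/M>\eta$, then $q=(j-1)/M$ satisfies $q\ge\eta/2$ and $j/M-\eta\le q-\eta/2$. Using $F'(t)\ge ct^{\bar p}$ and \eqref{eq:rj}, we obtain
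\[
\xi'(q)-c_j\ge F(q)-F(q-\eta/2)\ge c\eta q^{\bar p}\ge r(x^{(j-1)};P_{(j)}).
\]
Thus $c_j\le\cI(x^{(j-1)};P_{(j)})=\cI(x;P_{(j)})$. This is trivially true when $j/M\le\eta$. Lemma \ref{lem:stages} and the Cauchy--Schwarz inequality now give
\[
V(S)\ge\sum_{j=1}^M\sqrt{\frac{c_j-c_{j-1}}M}\ge\int_0^{1-\eta}\sqrt{F'(q)}\,dq\ge\ALG-\eta\sqrt{\xi''(1)} .\qedhere
\]
\end{proof}

\begin{remark}
Let $\xi$ be a polynomial that satisfies Assumption \ref{as:rugged}. By Theorems \ref{thm:main} and \ref{thm:rate}, the budget needed to reach the expected value $-\ALG+\varepsilon$ is $\Theta(n^2\nu^2\varepsilon^{-1}\log^2(1/\varepsilon))$. Here $n\to\infty$ first and then $\varepsilon\to0$.
\end{remark}

\subsection{Centers Along a Short Path}\label{sec:path}

The centers used above jump around the ball, although the points $x^{(j)}$ move in small orthogonal steps. We show that such jumps are necessary. Say that a sequence $z_1,\dots,z_N$ has \emph{$2$-variation at most $B$} if $\sum_l\|z_{i_{l+1}}-z_{i_l}\|^2\le B$ for all indices $i_1<i_2<\cdots$.

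\begin{theorem}\label{thm:path}
Let Assumptions \ref{as:phi}, \ref{as:noise} and \ref{as:rugged} hold, and let $S,B\ge1$. Suppose that the queries of a sequence of methods can be written as $y_i=z_i+u_i$, where
\begin{itemize}[noitemsep]
\item $z_i\in\B$, and $(z_i)$ has $2$-variation at most $B$ with probability tending to one;
\item $\|N^{-1}\sum_iu_iu_i^T\|\to0$ in probability.
\end{itemize}
Then $\liminf_n\E\phi(X)\ge-\ALG+c/\sqrt{BS}$.
\end{theorem}

\begin{proof}
Let $M=2\lceil\sqrt{BS}\rceil$. Keep $z_1$, and then keep each $z_i$ whose squared distance from the last kept point exceeds $2B/M$. When the $2$-variation is at most $B$, at most $M/2$ points are kept. Every $z_i$ is within squared distance $2B/M$ of one of them.

Take the designs and the map $T'$ of Proposition \ref{prop:reduction}, and let $\cZ$ be the image of the kept points under $T'$. Since $T'$ is a contraction of rank at most $K+1$, we have $N^{-1}\sum_i\|T'u_i\|^2\to0$ in probability. Hence, with probability tending to one,
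\[
\sum_ts_t\dist(w_t,\cZ)^2\le6SB/M+1\le4\sqrt{BS}.
\]
On this event Lemma \ref{lem:gap}(b) gives $\val\le\ALG-c/\sqrt{BS}$. Off it, $\val\le\ALG$ by Lemma \ref{lem:gap}(a). Apply Proposition \ref{prop:reduction}, and let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{remark}
The condition on the $u_i$ holds for random isotropic perturbations and for full orthonormal bases, including the coordinate basis. Iterates with mutually orthogonal steps have $B\le4$, and a path of length $\ell$ has $B\le\ell^2$. Methods that estimate the gradient at such iterates need $\Omega(n^2\nu^2/(B\varepsilon^2))$ evaluations to reach $-\ALG+\varepsilon$. The theorem does not give this order for a descent method whose $2$-variation grows with the accuracy.
\end{remark}

\section{Final Remarks}\label{sec:final}

We determined the optimal performance of DFO on high-dimensional isotropic Gaussian functions when the noise dominates. In this regime the choice between Gaussian and orthogonal directions does not affect the leading order, since both attain the optimum. For rugged objectives the choice of centers changes the exponent: dyadic extrapolation needs about $1/\varepsilon$ units of $n^2\nu^2$ evaluations, while sampling along a short path needs at least of the order of $1/\varepsilon^2$.

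The results concern the average case, in the limit of large dimension, with independent Gaussian noise. They do not cover the arbitrary bounded noise of \cite{BCCS}, or the regime where $n\nu^2$ stays bounded. We have no closed form for $V(S)$ in general, and we have not determined the power of the logarithm in Theorem \ref{thm:rate} for nonpolynomial $\xi$.

\begin{thebibliography}{99}
\small
\bibitem{Arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
\bibitem{BD} F. Benning and L. D\"oring. Gradient span algorithms make predictable progress in high dimension. \emph{J. Mach. Learn. Res.}, 27, 2026. arXiv:2410.09973.
\bibitem{BCCS} A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. Linear interpolation gives better gradients than Gaussian smoothing in derivative-free optimization. arXiv:1905.13043, 2019.
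\bibitem{BCCS2} A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. In \emph{COLT}, 2020.
\bibitem{CSS} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14, 2011.
\bibitem{choro} K. Choromanski, M. Rowland, V. Sindhwani, R. E. Turner and A. Weller. Structured evolution with compact architectures for scalable policy optimization. In \emph{ICML}, 2018.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.
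\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem{FKM} A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.
\bibitem{HUU} M. Henzinger, J. Upadhyay and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In \emph{SODA}, 2023.
\bibitem{HS} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.
\bibitem{HSS} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
\bibitem{Kellogg} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27, 1928.
\bibitem{Loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
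\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
\bibitem{PT} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26, 1990.
\bibitem{ES} T. Salimans, J. Ho, X. Chen, S. Sidor and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
\bibitem{Sellke} M. Sellke. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.}, 29, 2024.
\bibitem{Shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013.
\bibitem{SKKS} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, 2010.
\bibitem{Subag} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.
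\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
\end{thebibliography}

\end{document}
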